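# One Direction Suffices: A Short Proof of the Error Bound for Outlier Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier mining trains an out-of-distribution (OOD) detector on auxiliary examples near its decision boundary. Chen, Li, Wu, Liang and Jha support this method with an error bound in a Gaussian model. Their proof uses spherical cap areas and a net over all candidate detectors. We give a short proof that needs neither. With the right search radius, every bad candidate leans in one common direction, and averaging over the outliers in that direction excludes them all. We also show that the published sample sizes are insufficient when the margin is very small or very large. Our theorem repairs them for all margins. For constant mixing parameters, it implies the published bound on essentially the whole range of margins between these two failures.

## 1 Introduction

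A robust OOD detector must reject unfamiliar inputs even after an adversary perturbs them. Auxiliary outliers help in training, but most are too easy to be useful, and some are not outliers at all. The ATOM method of Chen et al. [1] therefore selects informative ones. Its main guarantee, Proposition 1 of [1], concerns a $d$-dimensional Gaussian separated from the OOD data by a margin $\gamma$. It says that mining lowers the in-distribution sample size from about $d/\gamma^2$ to about $d/\gamma^4$.

The task is to show that a certain empirical loss has no minimizer far from the mean $\mu$. The argument in [1] bounds the loss of each distant candidate by the area of a spherical cap in that candidate's direction. It then appeals to a net argument, which is not written out.

Our key idea is to use the constraint on the minimizer. The learner searches a ball around the sample mean $\bar x$, and the distance $\|\bar x-\mu\|$ is sharply concentrated. We can therefore choose the radius so that $\mu$ lies *almost on the boundary* of the ball. Seen from $\mu$, every distant candidate then leans toward $\bar x$, and only the outliers in that direction need to be examined. Our **contributions** are:

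- A complete proof for the learning rule of [1], using only the chi-square and binomial tail bounds. It needs no net, no cap areas and no preliminary result for uncontaminated data.
- An auxiliary sample size of $e^{\gamma^4}(d+\log\frac1\alpha)/(\nu\eta)$, which is linear rather than quadratic in the inverse mixing weight $1/(\nu\eta)$.
- Lower bounds showing that the statement in [1] cannot hold exactly as printed.

## 2 Preliminaries

We use the model of [1]. Norms without a subscript are Euclidean.

**Robust OOD detection.** The in-distribution is $P=\mathcal N(\mu,\sigma^2I_d)$. Fix $\gamma\in(0,\sqrt d)$, an attack budget $\epsilon>0$ and $\epsilon_\tau\in(0,1)$. Put $\tau=\sigma\sqrt d+\sigma\gamma+\epsilon\sqrt d$. The family $\mathcal Q$ consists of all distributions that give mass at most $\epsilon_\tau$ to $\{x:\|x-\mu\|\le\tau\}$. The detector $G_{u,r}$ accepts $x$ when $\|x-u\|\le r$. Its errors are

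$$
\mathrm{FNR}=\Pr_{x\sim P}[\|x-u\|>r],\qquad
\mathrm{FPR}=\sup_{Q\in\mathcal Q}\Pr_{x\sim Q}\big[\exists\,\delta:\ \|\delta\|_\infty\le\epsilon,\ \|x+\delta-u\|\le r\big].
$$

**Auxiliary data.** Let $R=\sigma_o\sqrt d$. Let $U$ be a distribution on the sphere $\|x-\mu\|=R$ that is at least $\eta$ times the uniform distribution, where $\eta\in(0,1]$. For $\nu\in(0,1/2]$, put

$$
U_{\rm mix}=\nu U+(1-2\nu)Q_q+\nu P,\qquad Q_q=\mathcal N(0,\sigma_q^2I_d).
$$

The learner receives independent samples $x_1,\dots,x_n\sim P$ and $\tilde x_1,\dots,\tilde x_{n'}\sim U_{\rm mix}$.

## 3 Method

**Learning rule.** The rule of [1] has parameters $s,t,a,b$. It first computes

$$
\bar x=\frac1n\sum_{i}x_i,\qquad \hat\sigma^2=\frac1n\sum_i\|x_i-\bar x\|^2,\qquad r=\Big(1+\frac{\gamma}{4\sqrt d}\Big)\hat\sigma,
$$

and mines the set $S=\{i:\|\tilde x_i-\bar x\|\in[a,b]\}$. Say that a point $p$ *hits* $i$ if $i\in S$ and $\|\tilde x_i+\delta-p\|<t$ for some $\|\delta\|_\infty\le\epsilon$. Call $p$ *feasible* if $\|p-\bar x\|\le s$. The output is $G_{u,r}$, where $u$ is a feasible point that hits the fewest indices.

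**Parameters.** We take

$$
s^2=\sigma^2\Big(\frac dn+\frac{\gamma^2}{512}\Big),\qquad t=R-\epsilon\sqrt d,\qquad a=R-s,\qquad b=R+s. \tag{1}
$$

The choices of $t,a,b$ are essentially those of [1]. The difference is that $s^2$ is only slightly larger than $\mathbb E\|\bar x-\mu\|^2=\sigma^2d/n$.

## 4 Theoretical Analysis

**Results overview.** We state the error bound, derive the published bound from it, and then show where the published bound fails. Full proofs are in Appendix A.

### 4.1 Setup

Proposition 1 of [1] assumes, for a sufficiently large constant $C$, that

$$
\sigma^2\gamma^2\ge C\epsilon\sigma_od,\qquad
\sigma\sqrt d+C\sigma\gamma^2<R<C\sigma\sqrt d,\qquad
\sigma_q\sqrt d>2(R+\|\mu\|), \tag{2}
$$

and that

$$
n\ge\frac{Cd}{\gamma^4}\log\frac1\alpha,\qquad n'\ge\frac{e^{C\gamma^4}}{\nu^2\eta^2}\log\frac{d\sigma}\alpha. \tag{3}
$$

It asserts that for some $s,t,a,b$ and an absolute constant $c>0$, with probability at least $1-\alpha$,

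$$
\mathrm{FNR}\le e^{-c\gamma^2},\qquad \mathrm{FPR}\le\epsilon_\tau. \tag{4}
$$

The proof in [1] needs the contamination that survives mining to be small relative to $\nu\eta$, and at that point it treats $\nu$ and $\eta$ as constants. We replace this convention by the explicit condition

$$
\log\frac1\eta\le C+C\gamma^4,\qquad \log\frac1{\nu\eta}\le C+\frac d{20}. \tag{5}
$$

For constant $\nu,\eta$, condition (5) is automatic once $C\ge\log\frac1{\nu\eta}$. It also allows $\nu$ to be exponentially small in $d$. We make no claim about weights that violate it.

### 4.2 Learning with Outlier Mining

**Theorem 1 (Error bound).** *There is an absolute constant $C_0$ such that the following holds for all $C\ge C_0$ and $\alpha\in(0,1/2]$. Assume (2), (5) and*

$$
n\ge\max\Big\{\frac{Cd}{\gamma^4}\log\frac1\alpha,\ \frac{40\sqrt d}{\gamma}\Big\},\qquad
n'\ge\frac{e^{\gamma^4}}{\nu\eta}\Big(d+\log\frac1\alpha\Big). \tag{6}
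$$

*Use the parameters (1). Then with probability at least $1-\alpha$, every minimizer $u$ satisfies $\|u-\mu\|\le\sigma\gamma/8$, and $G_{u,r}$ satisfies (4) with $c=1/512$.*

**Corollary 2 (Published sample sizes).** *Theorem 1 holds with (3) in place of (6) whenever $d\sigma\ge1$ and*

$$
\frac{\log(3d)}{C-1}\le\gamma^4\le d^{2/3}.
$$

*Proof.* The upper bound on $\gamma$ gives $d/\gamma^4\ge\sqrt d/\gamma$. The lower bound gives $e^{\gamma^4}(d+\log\frac1\alpha)\le3d\,e^{\gamma^4}\log\frac1\alpha\le e^{C\gamma^4}\log\frac{d\sigma}\alpha$. So (3) implies (6). ∎

This range includes the example $\gamma=\Theta(d^{1/8})$ highlighted in [1].

### 4.3 Why the Sample Sizes Must Change

Fix $C>2$, $c>0$, $\nu$ and $\epsilon_\tau$. Take $\mu=0$, $\sigma=1$, $\sigma_o=2$, $\sigma_q=5$, $\eta=1$ and $\epsilon=\gamma^2/(2Cd)$. Let $d\to\infty$ and $\gamma\to\infty$ with $\gamma=o(d^{1/4})$. Then (2) and (5) hold for large $d$. Break ties between minimizers by any measurable rule that commutes with translating all the data.

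**Proposition 3 (Lower bounds).** *In this setting, for all large $d$, if some choice of $s,t,a,b$ achieves (4) with probability at least $3/4$, then*

$$
n\ge\frac{\sqrt d}{\gamma}\qquad\text{and}\qquad n+n'\ge\frac d{16\gamma^2}.
$$

Take $\alpha=1/4$ and the smallest sample sizes allowed by (3). Each end of the range in Corollary 2 is then nearly sharp.

- If $\gamma^4=d^\theta$ with $2/3<\theta<1$, then $n=o(\sqrt d/\gamma)$, and the published statement fails. The cause is the bias $\sigma^2d/n$ of $\hat\sigma^2$, which the proof in [1] drops.
- If $\gamma^4=(\log d)/(C+1)$, then $n+n'=o(d/\gamma^2)$, and it fails again. A union bound over a $d$-dimensional net costs a factor of $d$ that is missing from (3).

**Remark.** The conditions $\alpha\le1/2$ and $d\sigma\ge1$ exclude two degenerate failures. For $\alpha$ near $1$, (3) allows $n=1$, which gives $r=0$. After rescaling so that $d\sigma\le\alpha$, (3) asks for no auxiliary data at all.

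## 5 Related Work

**Outlier mining.** The model, the learning rule and the target statement are due to Chen et al. [1]. So are the reduction to estimating $\mu$ and the comparison of each candidate's loss with the loss at $\mu$. Their cap estimate comes from [2]. Later analyses of informative outliers [3, 4] concern a different, two-Gaussian model. We know of no other proof of the bound in [1].

**Constrained estimation.** Putting the true parameter on the boundary of a convex constraint restricts the possible directions of the error. This is the familiar tangent cone principle; see [5]. Our choice of $s$ applies an approximate version of it to outlier mining.

**Robust statistics.** We use one union bound, over subsets of a Gaussian sample, to show that deleting points cannot move the mean much. This device is standard in robust estimation [6], and the property it gives is called resilience in [7].

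## 6 Conclusion

The in-distribution sample may locate $\mu$ poorly, but the size of its error is known almost exactly. Using that size as the search radius reduces the analysis of outlier mining to one direction and one average.

# Supplementary Material

## A Proofs

For $Z\sim\chi^2_k$ and $z>0$, Lemma 1 of [8] gives

$$
\Pr[Z\ge k+2\sqrt{kz}+2z]\le e^{-z},\qquad \Pr[Z\le k-2\sqrt{kz}]\le e^{-z}. \tag{7}
$$

In particular, for $g\sim\mathcal N(0,I_k)$ and $y>0$,

$$
\Pr[\|g\|\ge\sqrt k+y]\le e^{-y^2/2},\qquad \Pr[\|g\|\le\sqrt k/2]\le e^{-k/8}. \tag{8}
$$

We also use Chernoff's bounds. A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. One with mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$.

### A.1 Proof of Theorem 1

Rescale so that $\sigma=1$, and move the origin to the mean of $P$. Put $B=\gamma/8$. By (2), we have $\gamma^2<\sqrt d$ and $\epsilon\sqrt d\,R\le\gamma^2/C$. Hence $t>0$ and $R^2-t^2\le2\gamma^2/C\le B^2$.

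**Step 1: The mean is almost on the boundary of the feasible ball.** We have $n\|\bar x\|^2\sim\chi^2_d$ and $n\hat\sigma^2\sim\chi^2_{(n-1)d}$. Apply (7) with $z=\log(8/\alpha)\le4\log(1/\alpha)$, so that $z/n\le4\gamma^4/(Cd)\le1$. With probability at least $1-\alpha/2$,

$$
\Big|\|\bar x\|^2-\frac dn\Big|\le\frac{4z\sqrt d}n\le\frac{16\gamma^2}C\le\frac{B^2}8,
\qquad
|\hat\sigma-\sqrt d|\le\frac{|\hat\sigma^2-d|}{\sqrt d}\le\frac{\sqrt d}n+4\sqrt{\frac zn}\le\frac\gamma{20}.
$$

Fix an in-distribution sample with these properties and with $\bar x\ne0$. Since $s^2=d/n+B^2/8$,

$$
0\le s^2-\|\bar x\|^2\le B^2/4,\qquad |r-\sqrt d-\gamma/4|\le\gamma/16. \tag{9}
$$

It suffices to prove $\|u\|\le B$. Indeed, the detector then accepts every point of norm at most $\sqrt d+\gamma/16$, so $\mathrm{FNR}\le e^{-\gamma^2/512}$ by (8). It accepts $x+\delta$ only if $\|x\|\le r+B+\epsilon\sqrt d\le\tau$, so $\mathrm{FPR}\le\epsilon_\tau$.

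Feasible points have norm at most $2s$, so we are done if $s\le B/2$. Otherwise $d/n>B^2/8$, and

$$
\gamma/16<s\le\sqrt{2d/n}\le2\gamma^2/\sqrt C .
$$

Thus $\gamma>\sqrt C/32$ and $d>\gamma^4>2^{-20}C^2$. Put $h=\gamma^2/4$. For large $C_0$ we have $B\ge1$, $h\ge3$ and $h\ge40s$.

**Step 2: Many outliers lie in the direction of $\bar x$.** Since $U_{\rm mix}$ dominates $\nu\eta$ times the uniform distribution on the sphere, we may generate the auxiliary sample as follows. With probability $\nu\eta$, index $i$ is *uniform*, and $\tilde x_i=Rg_i/\|g_i\|$ with $g_i\sim\mathcal N(0,I_d)$. Otherwise $\tilde x_i$ comes from $P$, from $Q_q$ or from the remaining part of $U$. Let $v=\bar x/\|\bar x\|$ and define

$$
\begin{aligned}
T&=\{i\text{ uniform}:\langle g_i,v\rangle\ge h\},\\
D_1&=\{i:R-2s\le\|\tilde x_i\|<R\},\\
D_2&=\{i\text{ uniform}:\|g_i\|>2\sqrt d\}.
\end{aligned}
$$

The standard normal density is at least $e^{-h^2}$ on $[h,h+1]$ when $h\ge3$. Therefore

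$$
q:=\Pr[i\in T]\ge\nu\eta\,e^{-\gamma^4/16}.
$$

The sets $D_1$ and $D_2$ are disjoint, since $D_1$ contains no point of the sphere. We bound their probabilities by (2) and (8).

- A draw from $P$ that is in $D_1$ has norm at least $\sqrt d+(C-1)\gamma^2$. This has probability at most $e^{-(C-1)^2\gamma^4/2}$.
- A draw from $Q_q$ that is in $D_1$ lies within $\sigma_q\sqrt d/2$ of the mean of $Q_q$. This has probability at most $e^{-d/8}$.
- A uniform index is in $D_2$ with probability at most $e^{-d/2}$.

So $\Pr[i\in D_1\cup D_2]\le\nu e^{-(C-1)^2\gamma^4/2}+e^{-d/8}$. By (5) and the lower bounds on $\gamma$ and $d$,

$$
\frac{\Pr[i\in D_1\cup D_2]}q\le e^{C+(C+1/16)\gamma^4-(C-1)^2\gamma^4/2}+e^{C-d/80}\le\frac18 .
$$

By (6), $qn'\ge24(d+\log\frac1\alpha)$. Chernoff's bounds show that, except with probability $2e^{-qn'/24}$,

$$
m:=|T|\ge qn'/2\ge d,\qquad |D_1|+|D_2|\le qn'/4\le m/2. \tag{10}
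$$

Let $y_i$ be the component of $g_i$ orthogonal to $v$. Given $T$, the vectors $y_i$ for $i\in T$ are independent standard Gaussians in $v^\perp$. If $m\ge d$, then (8) gives, for each fixed $A\subseteq T$,

$$
\Pr\Big[\Big\|\sum_{i\in A}y_i\Big\|>3m\Big]\le\Pr_{g\sim\mathcal N(0,I_d)}\big[\|g\|>3\sqrt m\big]\le e^{-2m}.
$$

There are $2^m$ subsets, so except with conditional probability $e^{-m}$,

$$
\Big\|\sum_{i\in A}y_i\Big\|\le3m\qquad\text{for every }A\subseteq T. \tag{11}
$$

The probability that (10) or (11) fails is at most $3e^{-qn'/24}\le3e^{-d}\alpha\le\alpha/2$. Assume that both hold.

**Step 3: Average over these outliers.** Suppose that a minimizer has $\|u\|>B$. Expanding $\|u-\bar x\|^2\le s^2$ and using (9) gives $2\langle u,\bar x\rangle\ge\|u\|^2-B^2/4\ge\|u\|^2/2$. Since $\|\bar x\|\le s$,

$$
\langle u,v\rangle\ge\frac{\|u\|^2}{4s}. \tag{12}
$$

The origin is feasible. If it hits $i$, then $a-s\le\|\tilde x_i\|<t+\epsilon\sqrt d$, which says that $i\in D_1$. Hence $u$ hits at most $|D_1|$ indices. Delete from $T$ these indices and those in $D_2$. By (10), the remaining set $A$ has at least $m/2$ elements.

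Let $i\in A$. Then $\|\tilde x_i\|=R$, so $i\in S$. As $u$ does not hit $i$, we have $\|\tilde x_i-u\|\ge t$, and so

$$
2\langle\tilde x_i,u\rangle\le\|u\|^2+R^2-t^2\le2\|u\|^2 .
$$

Also $g_i=(\|g_i\|/R)\,\tilde x_i$ with $\|g_i\|/R\le2$, so $\langle g_i,u\rangle\le2\|u\|^2$. Now average over $A$, writing $g_i=\langle g_i,v\rangle v+y_i$. By (11), (12), $h\ge40s$ and $\|u\|\ge1$,

$$
2\|u\|^2\ \ge\ \frac1{|A|}\sum_{i\in A}\langle g_i,u\rangle\ \ge\ h\langle u,v\rangle-\frac{3m}{|A|}\|u\|\ \ge\ 10\|u\|^2-6\|u\|\ \ge\ 4\|u\|^2 .
$$

This contradiction proves the theorem. ∎

### A.2 Proof of Proposition 3

This proof uses two further facts, neither of which is needed for Theorem 1.

- Among balls of a given radius, the centered one has the largest standard Gaussian measure [9].
- For $k\le d$, all singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+y$ of $\sqrt d$, with probability at least $1-2e^{-y^2/2}$ [10, Theorem II.13].

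Let $d$ be large, and suppose that (4) holds. Then $\mathrm{FNR}\le1/2$, so the first fact and (7) with $z=1$ give $r\ge\sqrt d-2$. Also $\|u\|+r\le\tau$. Otherwise some accepted point has norm above $\tau$, and the point mass there belongs to $\mathcal Q$ and forces $\mathrm{FPR}=1$. Thus (4) implies

$$
r\ge\sqrt d-2,\qquad \|u\|\le\gamma+2+\epsilon\sqrt d\le2\gamma. \tag{13}
$$

**The radius.** Suppose $n<\sqrt d/\gamma$. By (8), with probability at least $1-e^{-2}$,

$$
\hat\sigma\le\sqrt{d(1-1/n)}+2\le\sqrt d-\gamma/2+2.
$$

Then $r\le\hat\sigma+\gamma/4<\sqrt d-2$. So (13) has probability at most $e^{-2}<3/4$.

**The center.** Suppose $n+n'<d/(16\gamma^2)$. Put $z_0=\bar x$ and $z_i=\tilde x_i$ for $i\ge1$. The residuals $x_j-\bar x$ are independent of $z=(z_0,\dots,z_{n'})$, so we condition on them. Then $u-z_0$ is a function of the differences $z_i-z_0$.

Let $V$ be the span of these differences. All the $z_i$ have the same projection $\pi$ onto $V^\perp$, and $\pi$ lies in their affine hull. Let $\rho_z$ be the orthogonal map that fixes $V$ and negates $V^\perp$. It sends each $z_i$ to $z_i-2\pi$. Replacing $z$ by $\rho_zz$ therefore replaces $u$ by $u-2\pi$ and $\pi$ by $-\pi$.

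This replacement preserves the law of $z$. Indeed, that law is invariant under orthogonal maps, so for an independent Haar orthogonal matrix $O$,

$$
\rho_zz\overset{d}{=}\rho_{Oz}Oz=O\rho_zz\overset{d}{=}Oz\overset{d}{=}z.
$$

If $\|\pi\|>2\gamma$, then $u$ and $u-2\pi$ cannot both have norm at most $2\gamma$. Consequently

$$
\Pr[\|u\|\le2\gamma]\le\tfrac12+\Pr[\|\pi\|\le2\gamma].
$$

Write $z_i=\kappa_ig_i$ with independent standard Gaussian vectors $g_i$. Here $\kappa_0=n^{-1/2}$, and $\kappa_i\in\{1,\,5,\,2\sqrt d/\|g_i\|\}$ for $i\ge1$, according to the mixture component. Since $n'=o(d)$, with probability $1-o(1)$ all singular values of the matrix $(g_0,\dots,g_{n'})$ lie in $[\sqrt d/2,\,2\sqrt d]$. In that event $\kappa_i\ge1$ for $i\ge1$. Write $\pi=\sum_i\lambda_iz_i$ with $\sum_i\lambda_i=1$. By Cauchy–Schwarz,

$$
\|\pi\|^2\ge\frac d4\Big(\frac{\lambda_0^2}n+\sum_{i\ge1}\lambda_i^2\Big)\ge\frac d{4(n+n')}>4\gamma^2 .
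$$

So (13) has probability at most $1/2+o(1)<3/4$. ∎
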